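# Anonymity under Sustained Attack via Rank Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the main privacy theorem of Choromanski, Jebara and Tang for $b$-matching anonymity. Suppose $n$ users are linked to $n$ keys by a regular bipartite graph and an adversary learns $c$ of the true pairs. One double count shows that the other users lose at most $2cn$ candidate keys in total. This implies the original theorem over its whole parameter range and improves its bound on the number of poorly protected users. The proof uses no external theorem, and the constant $2$ is best possible.

## 1 Introduction

A publisher of personal data would like each person to remain confusable with several others, even after a few records have been identified. In $k$-anonymity [8], this is arranged by dividing the population into groups with identical released records. Less data has to be hidden if the groups may overlap [4, 9, 1, 2], but then one identification can set off a chain of deductions about other people. This article bounds the total effect of those deductions.

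The closest earlier result is theorem 4.1 of Choromanski, Jebara and Tang [1], the main privacy guarantee of that paper. It says that in any regular compatibility graph, all but a few users keep most of their anonymity. Its proof is the only earlier one we know. That proof uses Hall's theorem to attach a minimal obstruction to each poorly protected user, bounds the antichains in the poset of obstructions, and extracts a long chain by Dilworth's theorem. It then separates the gaps in the chain into large and small ones and controls runs of small gaps with a quadratic inequality. We replace these steps by assigning each user a rank and summing rank differences over the edges.

Several ingredients have precedents. Recognizing the edges of perfect matchings by directed cycles is classical [3]; see Tassa [7, § 2.1] for an account motivated by privacy. The proof in [1] already exploits the balance between degrees on the two sides of the graph. Huang, Ma, Shapira, Sudakov and Yuster [5] sum arc lengths in an ordering of an Eulerian digraph to bound feedback arc sets, and our count is in the same spirit. Our rank is, up to scaling, the centered mid-rank of nonparametric statistics. The step we contribute is inequality (1), which bounds each user's loss by the rank differences to that user's neighbors. Recent work of Infeld [6] studies the effect of an identification on a different quantity, the number of perfect matchings.

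The model is set up in § 2, and the guarantees are stated in § 3 and discussed in § 4. The Supplement contains the double count (§ 5), its consequences (§ 6 and § 7) and a worst-case example (§ 8).

## 2 Compatibility graphs and loss of anonymity

Let $G(A,B)$ be a simple bipartite graph with users $A=\{a_1,\dots,a_n\}$ and keys $B=\{b_1,\dots,b_n\}$. The true assignment is a perfect matching $M$ of $G$. The adversary knows a subset $C\subseteq M$ of size $c$. We number the vertices so that

$$M=\{(a_i,b_i):1\le i\le n\},\qquad C=\{(a_i,b_i):1\le i\le c\}.$$

User $i$ is *known* if $i\le c$ and *hidden* otherwise. There are $n'=n-c$ hidden users. Write $N(i)=\{j:(a_i,b_j)\text{ is an edge}\}$. The graph is $\delta$-regular exactly when every $N(i)$ has $\delta$ elements and every $j$ belongs to $\delta$ of these sets.

**Definition 2.1** *An edge is feasible if some perfect matching of $G$ contains both that edge and $C$. A hidden user is $k$-anonymous if at least $k$ of the user's edges are feasible. The loss $\ell_i$ of a hidden user $i$ is the number of infeasible edges at $a_i$.*

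In a $\delta$-regular graph, then, hidden user $i$ has exactly $\delta-\ell_i$ candidate keys left.

## 3 Privacy guarantees

### 3.1 Sustained attack on regular graphs

The basic estimate needs no symmetry and no relation between $c$ and $\delta$.

**Theorem 3.1** *If $G(A,B)$ is $\delta$-regular and the adversary knows $c$ edges of $M$, then*

$$\sum_{i>c}\ell_i\le 2cn.$$

*In particular, for every $\tau>0$, all but at most $2cn/\tau$ hidden users are $(\delta-\tau)$-anonymous.*

The theorem of Choromanski, Jebara and Tang follows by taking $\tau=\phi$ and checking that their bound is at least $2cn/\phi$. Below, $\phi$ stands for their $\phi(\delta)$, since only this value of the function enters the conclusion. We also make explicit the condition $\xi>0$, which their formula requires.

**Theorem 3.2 ([1, theorem 4.1])** *Suppose $G(A,B)$ is $\delta$-regular and the adversary knows $c$ edges of $M$. Let $\xi\ge c$ be positive and let $\xi\sqrt{2\delta+\frac14}<\phi<\delta$. Then the number of hidden users who are not $(\delta-c-\phi)$-anonymous is at most*

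$$\eta=\frac{2c\delta^2n'\xi\left(1+\frac{\phi+\sqrt{\phi^2-2\xi^2\delta}}{2\xi\delta}\right)}{\phi^3\left(1+\sqrt{1-\frac{2\xi^2\delta}{\phi^2}}\right)\left(\frac1\xi-\frac c\phi+\frac{\delta(1-c/\xi)}{\phi}\right)}+\frac{c\delta}{\phi}.$$

To compare the two statements, take an admissible $\phi=\theta\delta$ with $0<\theta<1$. Theorem 3.2 promises anonymity $(1-\theta)\delta-c$ and permits at least $c^2n'/(\theta^2\delta)$ exceptions, as formula (2) will show. Theorem 3.1 promises anonymity $(1-\theta)\delta$ with at most $2cn/(\theta\delta)$ exceptions.

Anonymity can also be expressed as a probability of success. As in [1], an attack on a user with $k$ candidate keys is counted as succeeding with probability $1/k$, which corresponds to guessing uniformly among them.

**Corollary 3.1** *Let $G(A,B)$ be $\delta$-regular and let $1\le c\le\delta/4$. An adversary who picks a uniformly random hidden user, and then a uniformly random feasible edge at that user, finds the true key with probability at most $4c/\delta$.*

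This strengthens the bound $34c^2/(\theta^2\delta)$ of [1, theorem 4.2].

### 3.2 One-time attacks and symmetric graphs

The remaining anonymity guarantees of [1] need little argument. With $c=0$, theorem 3.1 says that every edge of a $\delta$-regular graph is feasible, so every user is $\delta$-anonymous.

Now let $c$ be arbitrary and suppose that $G$, regular or not, is symmetric: $j\in N(i)$ implies $i\in N(j)$. If $i$ and $j\in N(i)$ are both hidden, exchanging their keys shows that $(a_i,b_j)$ is feasible. Hence a hidden user of degree $\delta_i$ is $(\delta_i-c)$-anonymous. This includes the disjoint cliques of $k$-anonymity.

## 4 Discussion

In a symmetric graph, $c$ revealed pairs cost each hidden user at most $c$ candidates. In an arbitrary regular graph, they cost at most $2cn/(n-c)$ on average, which is about $2c$ when $c$ is small relative to $n$. The example in § 8 shows that neither the averaging nor the factor $2$ can be avoided.

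# Supplementary Material

## 5 Proof of theorem 3.1

Form a directed graph on the hidden users, with an arc $i\to j$ whenever $j\in N(i)$. For hidden $i$, let $f(i)$ be the number of vertices reachable from $i$, including $i$ itself. For known $i$, put $f(i)=0$.

**Lemma 5.1** *If $i$ is hidden and $j\in N(i)$, then $f(j)\le f(i)$. If equality holds, then $(a_i,b_j)$ is feasible.*

**Proof.** If $j$ is known, then $f(j)=0<f(i)$. Otherwise everything reachable from $j$ is reachable from $i$. So $f(j)\le f(i)$, and equality forces $j$ to reach $i$. In that case the arc $i\to j$ lies on a directed cycle of hidden users (a loop if $i=j$). Give each user on the cycle the key of the next one, and let everyone else keep their own key. This perfect matching contains $(a_i,b_j)$ and $C$. ∎

Now rank all $n$ users according to $f$. With $\operatorname{sgn}(0)=0$, set

$$s_{ik}=\operatorname{sgn}\big(f(i)-f(k)\big),\qquad r_i=\sum_{k=1}^n s_{ik}\in[-n,n].$$

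Fix a hidden user $i$. For $j\in N(i)$ we have $f(j)\le f(i)$, so every term of $r_i-r_j=\sum_k(s_{ik}-s_{jk})$ is nonnegative. Keeping only the terms with $k\in N(i)$ gives

$$\sum_{j\in N(i)}(r_i-r_j)\;\ge\;\sum_{j,k\in N(i)}(s_{ik}-s_{jk})\;=\;\delta\sum_{k\in N(i)}s_{ik}\;\ge\;\delta\,\ell_i. \tag{1}$$

The equality holds because the terms $s_{jk}=-s_{kj}$ cancel. The last inequality is lemma 5.1: for $k\in N(i)$, the sign $s_{ik}$ is nonnegative, and it equals $1$ if $(a_i,b_k)$ is infeasible.

By regularity, $\sum_{i=1}^n\sum_{j\in N(i)}(r_i-r_j)=0$, since each rank is added $\delta$ times and subtracted $\delta$ times. Summing (1) over the hidden users therefore yields

$$\delta\sum_{i>c}\ell_i\;\le\;\sum_{i>c}\sum_{j\in N(i)}(r_i-r_j)\;=\;\sum_{i\le c}\sum_{j\in N(i)}(r_j-r_i)\;\le\;c\delta\cdot 2n.$$

Dividing by $\delta$ proves the first assertion. The second follows because every hidden user who is not $(\delta-\tau)$-anonymous has $\ell_i>\tau$. ∎

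## 6 Proof of theorem 3.2

By theorem 3.1 with $\tau=\phi$, it is enough to check that $\eta\ge 2cn/\phi$. Both sides vanish if $c=0$, so assume $\xi\ge c\ge1$. Put

$$t=\phi+\sqrt{\phi^2-2\xi^2\delta},\qquad L=\frac{\phi}{\xi}-c+\delta\Big(1-\frac c\xi\Big).$$

The first fraction in $\eta$ has numerator $c\delta n'(2\xi\delta+t)$ and denominator $\phi tL$. Thus

$$\eta=\frac{cn'}{\phi}\cdot\frac{\delta}{L}\cdot\Big(1+\frac{2\xi\delta}{t}\Big)+\frac{c\delta}{\phi}. \tag{2}$$

The hypothesis $\delta>\phi>\xi\sqrt{2\delta}$ gives $\delta>2\xi^2\ge 2c$, and hence also $\phi>2\xi^2$. Consequently

$$0<\frac\phi\xi-c\;\le\;L=\delta-c-\frac{c\delta-\phi}{\xi}\;\le\;\delta,\qquad 0<t\le2\phi\le2\xi\delta.$$

Substituting $\delta/L\ge1$, $2\xi\delta/t\ge1$ and $\delta\ge2c$ into (2), we obtain

$$\eta\ge\frac{2cn'}{\phi}+\frac{2c^2}{\phi}=\frac{2cn}{\phi}.\qquad∎$$

## 7 Proof of corollary 3.1

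The true edge of a hidden user is feasible, so $0\le\ell_i\le\delta-1$. It follows that $(1+\ell_i)(\delta-\ell_i)=\delta+\ell_i(\delta-1-\ell_i)\ge\delta$. Also $c\le\delta/4\le n/4$, so $n/n'\le4/3$. By theorem 3.1, the probability of success is

$$\frac1{n'}\sum_{i>c}\frac1{\delta-\ell_i}\;\le\;\frac1{n'}\sum_{i>c}\frac{1+\ell_i}{\delta}\;\le\;\frac1\delta\Big(1+\frac{8c}{3}\Big)\;\le\;\frac{4c}{\delta}.\qquad∎$$

## 8 Appendix: a worst-case example for theorem 3.1

Take integers $1\le c<\delta$ and $m\ge2$, and let $n=m\delta$. Split $\{1,\dots,n\}$ into consecutive blocks $V_0,\dots,V_{2m-1}$ of alternating sizes $c,\delta-c,c,\delta-c,\dots$. For $i\in V_p$, set $N(i)=V_p\cup V_{p+1}$, with indices modulo $2m$. This graph is $\delta$-regular and contains $M$. Its known users are those of $V_0$.

Consider any perfect matching containing $C$. The keys of $V_0$ are taken, so the users of $V_{2m-1}$ must use up the keys of their own block. The same then holds for $V_{2m-2}$, and so on down to $V_1$. Conversely, keys can be permuted freely within each of these blocks. The feasible edges of a hidden user are therefore exactly those inside the user's block.

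Each hidden block contributes $c(\delta-c)$ to the total loss, so

$$\sum_{i>c}\ell_i=(2m-1)\,c\,(\delta-c)=2cn\Big(1-\frac1{2m}\Big)\Big(1-\frac c\delta\Big).$$

Letting $m$ and $\delta$ grow shows that the constant $2$ cannot be lowered for any fixed $c\ge1$. Moreover, the $(m-1)c$ hidden users in even-numbered blocks are left with only $c$ candidates each. For $c=1$, a single revealed pair identifies $n/\delta-1$ further users with certainty.
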